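# GT-SAGA without the tracker: A tight log-log penalty for deterministic, node-uniform gradient estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—GT-SAGA solves decentralized strongly convex finite-sum problems in $\mathcal O(\ln\epsilon^{-1})$ iterations by pairing a local gradient estimator with a gradient tracker. We ask how much of this guarantee survives when the tracker is removed and each node may descend along any linear combination of the gradients it has computed. We prove that every deterministic method of this kind that uses the same indices and coefficients at all nodes needs $\Omega(\ln\epsilon^{-1}\ln\ln\epsilon^{-1})$ iterations as $\epsilon\to0$. The hard problems have smooth, possibly non-convex components. Their network is directed, has a fixed spectral gap, and has size polylogarithmic in $\epsilon^{-1}$. We also construct a method in this class that attains the bound, improving on the $\mathcal O(\ln^2\epsilon^{-1})$ rounds of multi-consensus schemes. For large local batches, with the condition number and mixing time above absolute constants, the two bounds also match in their dependence on the batch size, the condition number, and the spectral gap.**

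***Index Terms*—Decentralized optimization, gradient tracking, variance reduction, lower bounds.**

## I. Introduction

When training data is spread over a network, a first-order method has two errors to control. A sampled gradient differs from the local gradient, and the local gradient differs from the global one. Decentralized stochastic gradient descent (**DSGD**) [2] controls both by shrinking its step-size, and converges sublinearly as a result.

The **GT-SAGA** algorithm of Xin, Li, Kar, and Khan [1] removes the first error with the **SAGA** estimator [3] and the second with gradient tracking. With $m$ samples per node, condition number $\kappa$, and spectral gap $1-\lambda$, it needs $\mathcal O(\max\{m,\kappa^2/(1-\lambda)^2\}\ln\epsilon^{-1})$ iterations. Its authors remark that neither ingredient gives linear convergence alone. For the tracker, the supporting argument is that the optimum is not a fixed point of the untracked iteration with a constant step-size [4]. This argument says nothing about an estimator that varies with time and uses its stored gradients freely.

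In this paper, we determine what such estimators can achieve. We keep the **DSGD** update and allow the descent direction to be any linear combination of the node's own past gradients, with the same indices and coefficients at every node. Suppose that $\kappa\ge80$, $\lambda\ge1/2$, $m\ge\ln(3\kappa)/(1-\lambda)$, and $\epsilon$ is small. We show that the optimal deterministic complexity, in the worst case over directed networks and over the function class of [1], is

$$\Theta\left(m\sqrt\kappa\,\ln\frac1\epsilon\left(1+\frac{\ln\ln\epsilon^{-1}}{\ln\big(2+m\sqrt\kappa(1-\lambda)\big)}\right)\right).$$

Thus no such deterministic estimator recovers a linear rate uniformly in the network size, but the loss is only doubly logarithmic. A randomized version of our method matches the big-data complexity $\mathcal O(m\ln\epsilon^{-1})$ of **GT-SAGA** up to a factor of the same form.

The fastest methods we know of without a tracker or a similar correction use a growing number of consensus rounds per gradient. They include **NEAR-DGD**$^+$ [5] and **APM-C** [6], and take $\mathcal O(\ln^2\epsilon^{-1})$ rounds. **EXTRA** [7] converges linearly, but it combines past iterates and so lies outside our class. The general lower bounds of [8], [9] also apply to tracking methods, and are therefore linear in $\ln\epsilon^{-1}$. The recent sharp analyses [10], [11] concern methods that keep the tracker. Our lower bound uses a resisting oracle and a quadratic chain [12], and it hides links in unqueried components as in Woodworth and Srebro [13]. To our knowledge, the multi-scale argument that produces the extra factor is new.

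Section II defines the problem and the class of methods. Section III gives the algorithm and the main results. Sections IV and V prove the lower and upper bounds, and Section VI concludes.

## II. Problem Formulation

A network of $n$ nodes seeks the minimizer $\mathbf x^*$ of

$$\text{P1:}\qquad \min_{\mathbf x\in\mathbb R^p}F(\mathbf x)\triangleq\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i\triangleq\frac1m\sum_{s=1}^mf_{i,s}.$$

We work in the setting of [1] with equal batch sizes.

**Assumption 1.** *The given weight matrix $W=\{w_{ir}\}$ is doubly stochastic, and $\|W-\frac1n\mathbf 1\mathbf 1^\top\|\le\lambda<1$.*

**Assumption 2.** *$F$ is $\mu$-strongly convex.*

**Assumption 3.** *Every $\nabla f_{i,s}$ is $L$-Lipschitz.*

As in [1], $W$ need not be symmetric and the components need not be convex. We write $\kappa=L/\mu$, $\delta=1-\lambda$, and $E=\ln\epsilon^{-1}$.

**Definition 1.** *A **tracker-free method** starts from $\mathbf x_i^0=\mathbf 0$. At iteration $k$ it selects an index $s_k$ and a time $t_k\le k$, and each node computes $\mathbf g_i^k=\nabla f_{i,s_k}(\mathbf x_i^{t_k})$. It then selects real numbers $c_{k,0},\dots,c_{k,k}$ and sets*

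$$\mathbf x_i^{k+1}=\sum_{r=1}^nw_{ir}\mathbf x_r^k-\sum_{u=0}^kc_{k,u}\,\mathbf g_i^u.\tag{1}$$

*The selections are common to all nodes. The method is **deterministic** if they are functions of $W,m,L,\mu,\epsilon$ and of all gradients computed so far anywhere in the network.*

The coefficients may have any sign and size. The class contains **DSGD** with any step-size schedule, with idle consensus rounds, and with momentum on the gradients. It also contains **DSGD** with the **SAG**, **SAGA**, **SVRG**, or **SARAH** estimator, in each case under a common sample order.

For a stacked, possibly random, vector $\mathbf u=(\mathbf u_1,\dots,\mathbf u_n)$, let $\overline{\mathbf u}$ be its network average and let $|\mathbf u|^2=\mathbb E\frac1n\sum_i\|\mathbf u_i\|^2$. A single vector is identified with its $n$ copies, and $\nabla\mathbf f(\mathbf x)$ stacks the gradients $\nabla f_i(\mathbf x_i)$. An iterate $\mathbf x^K$ is *$\epsilon$-accurate* if

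$$|\mathbf x^K-\mathbf x^*|\le\epsilon D_0,\qquad D_0\triangleq\|\mathbf x^*\|+|\nabla\mathbf f(\mathbf x^*)|/L.$$

## III. RC-DSGD: Algorithm and Main Results

Recursion (1) offers two operations. To *inject* $\mathbf u$ is to perform an iteration that subtracts $\mathbf u_i$ at node $i$. This moves $\overline{\mathbf x}$ by exactly $-\overline{\mathbf u}$ and raises the disagreement $|\mathbf x-\overline{\mathbf x}|$ by at most $|\mathbf u|$. To *wait* is to use zero coefficients. This preserves $\overline{\mathbf x}$ and shrinks the disagreement by a factor of at least $\lambda$. A full local gradient is computed during $m$ waiting iterations.

Since $\nabla f_i(\mathbf x^*)\ne\mathbf 0$ in general, an injected local gradient must be followed by a wait of order $E/\delta$. This is the source of the $\ln^2\epsilon^{-1}$ cost of multi-consensus.

### A. RC-DSGD

The waits become short if node $i$ descends along $\nabla f_i-\mathbf a_i$, where the *offset* $\mathbf a_i$ is close to $\nabla f_i(\mathbf x^*)$. The average $\overline{\mathbf a}$ biases the solution, so it must be very small. Such control variates are standard [14], [15]. The difficulty is to center them when nodes cannot exchange them.

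Re-centered **DSGD** (**RC-DSGD**) uses the iterate itself for this purpose. The nodes inject a greatly magnified candidate offset and then descend back toward $\mathbf x^*$. Because $\overline{\mathbf x}$ returns close to where it started, the injections of this round trip nearly sum to zero over the network. Dividing each node's total injection by the magnification gives an accurately centered correction.

Algorithm 1 applies this idea recursively, with the functions scaled so that $L=1$. Here $P=C_0\kappa^3$ for a large absolute constant $C_0$, and $Q$ is $Q_1$ or $Q_2$ from Theorem 2 below. Also,

$$Z=\lceil1+Q\delta\rceil,\qquad\ell_0=5,\qquad\ell_{d+1}=Z(\ell_d-2).$$

**Algorithm 1** RC-DSGD

- **Sweep**$(\mathbf a)$: run a short gradient method on $\nabla f_i-\mathbf a_i$, as specified in Lemma 7.
- **Recenter**$(\mathbf a,h,J)$:
  1. Compute $\mathbf a'=\nabla\mathbf f(\mathbf x)$ at the current iterate.
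  2. Inject $P^h(\mathbf a'-\mathbf a)$, then wait $\lceil(h+J+1)\delta^{-1}\ln P\rceil$ iterations.
  3. Run Sweep$(\mathbf a')$ $h$ times, and let $\mathbf U$ be the sum of the injections in these sweeps.
  4. Return $\mathbf a^+=\mathbf a'+P^{-h}\mathbf U$.
- **Solve**$(0,\mathbf a)$: run Sweep$(\mathbf a)$.
- **Solve**$(d+1,\mathbf a)$: perform $Z$ rounds. In each round, set $\mathbf a^+=\text{Recenter}(\mathbf a,\ \ell_d+d+3,\ \ell_{d+1})$ and run Solve$(d,\mathbf a^+)$.
- **Main**: set $\ell^*=\lceil E/\ln P\rceil$ and $d=\lfloor\log_Z\ell^*\rfloor$. Run the first $\lceil\ell^*/Z^d\rceil$ rounds of Solve$(d+1,\mathbf 0)$.

Every offset and every injection at a node is a combination of that node's gradients with common coefficients. The algorithm therefore has the form (1).

### B. Main results

Define

$$\Phi(Q)\triangleq QE\left(1+\frac{\ln E}{\ln(1+Q\delta)}\right).$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $\kappa\ge80$, $\lambda\in[\frac12,1)$, and*

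$$Q_0=m\sqrt\kappa+1/\delta,\qquad E\ge C\ln^2Q_0,\qquad n\ge4Q_0E^2.$$

*Define $W$ by $(W\mathbf x)_i=\lambda\mathbf x_{i-1}+(1-\lambda)\overline{\mathbf x}$, with indices modulo $n$, so that Assumption 1 holds. Suppose that a deterministic tracker-free method is $\epsilon$-accurate after $K$ iterations on every problem, of every dimension, that satisfies Assumptions 2 and 3. Then $K\ge c\,\Phi(Q_0)$.*

**Theorem 2.** *Let Assumptions 1–3 hold and let $\epsilon\le1/(3\kappa)$. With deterministic sweeps, **RC-DSGD** is $\epsilon$-accurate after $\mathcal O(\Phi(Q_1))$ iterations. With randomized sweeps, it is $\epsilon$-accurate in mean square after $\mathcal O(\Phi(Q_2))$ iterations. Here*

$$Q_1=\sqrt\kappa\Big(m+\frac{\ln(3\kappa)}\delta\Big),\qquad Q_2=m+\kappa^2+\frac{\kappa\ln(3\kappa)}\delta.$$

We make five remarks before turning to the proofs.

(i) We have $Q_1=\Theta(Q_0)$ if $m\ge\ln(3\kappa)/\delta$ or if $\kappa$ is bounded. In both cases the deterministic bounds match up to a constant. For fixed $m,\kappa,\lambda$ as in Theorem 1, the optimal worst-case complexity is $\Theta(E\ln E)$, whereas **GT-SAGA** needs $\mathcal O(E)$ for every $n$.

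(ii) In the big-data regime $m\ge\kappa^2/\delta^2$ of [1], we have $Q_2=\Theta(m)$. The complexity $\mathcal O(mE)$ of **GT-SAGA** is then attainable without a tracker as long as $E$ is bounded by a fixed power of $1+m\delta$.

(iii) Theorem 1 also limits some randomized methods. Take the hard problem for $m=1$ and repeat each local function $m$ times. The indices then have no effect. Since $\Phi(Q)\ge\delta^{-1}E\ln E$ for every $Q$, the bound $\Omega(\delta^{-1}E\ln E)$ holds even for indices drawn independently at the nodes, provided that $t_k$ and $c_{k,u}$ remain deterministic and common. This covers **SVRG** and **SARAH** estimators with fixed epochs. It does not cover randomly sampled **SAGA**, whose coefficients depend on the draws.

(iv) The network in Theorem 1 has to grow with $E$. For a fixed, known $W$, some polynomial of degree less than $n$ maps $W$ to $\frac1n\mathbf 1\mathbf 1^\top$, as in finite-time consensus [16]. By Horner's rule, (1) can then perform an exact gradient step every $m+n$ iterations.

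(v) **RC-DSGD** serves to show that Theorem 1 is sharp. It needs $\epsilon$ in advance, assumes exact arithmetic, and sends intermediate iterates far from $\mathbf x^*$. We make no practical claim for it.

## IV. Lower Bound Analysis

In our hard problem, every injection leaves a disagreement that the method cannot cancel and that fades at rate $\lambda$. At each time, the adversary also starts a faint tilt of the gradient in new coordinates. It conceals the curvature of those coordinates until the method's response to the tilt becomes steep relative to the distance between iterates. A steep response requires a large injection, and hence a long pause. We show that pauses are needed at every scale and then sum over the scales.

Notation introduced in this section is local to it. Put $Q=Q_0$ and $N=\lfloor QE^2\rfloor$. We may assume $K\le N$, since otherwise the theorem holds. After scaling, $L=5$ and $\mu=5/\kappa$. Let

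$$\beta=1-\sqrt{20/\kappa}\ge\tfrac12,\qquad\tau=\lceil m/2\rceil,\qquad\eta=\frac1{25\kappa N^3},\qquad B=\frac{60N}\eta.$$

### A. The resisting oracle

Let $\mathcal V$ be a direct sum of *chains* indexed by $(j,\nu)\in\{0,\dots,N\}^2$. Each chain is a copy of $\mathbb R^{N+1}$, with basis $\mathbf e_1,\dots,\mathbf e_{N+1}$ and *links* $\mathbf l_b=\mathbf e_b-\beta\mathbf e_{b+1}$, where $\mathbf e_{N+2}=\mathbf 0$. The variable is $\mathbf x=(\mathbf v,\mathbf y)$, with $\mathbf v\in\mathcal V$ and $\mathbf y\in\mathbb R^n\otimes(\mathcal V\times\mathbb R^{N+1})$.

Let $\mathbf o_r\in\mathbb R^n$ have entry $1/\sqrt2$ at $r$, entry $-1/\sqrt2$ at $r+N$ modulo $n$, and zeros elsewhere. Then $\sum_r\mathbf o_r=\mathbf 0$ and $\sum_r\mathbf o_r\mathbf o_r^\top\preceq2I$. Any $N$ consecutive $\mathbf o_r$ are orthonormal.

We will choose $\boldsymbol\gamma_s^t\in\mathcal V$ and $\boldsymbol\chi^t=(\chi_0^t,\dots,\chi_N^t)$ and arrange that

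$$\nabla f_{i,s}(\mathbf x_i^t)=\big(\boldsymbol\gamma_s^t,\ \eta\,\mathbf o_i\otimes(\boldsymbol\gamma_s^t,\boldsymbol\chi^t)\big),\qquad0\le t\le K.\tag{2}$$

Set $(\mathbf v^t,\mathbf z^t)=\mathbf 0$ and $\mathbf x_i^t=\mathbf 0$ for $t\le0$. Let $\Delta^t=(\mathbf v^t,\mathbf z^t)-(\mathbf v^{t-1},\mathbf z^{t-1})$, where

$$\Delta^{k+1}=-\sum_{u=0}^kc_{k,u}\,(\boldsymbol\gamma_{s_u}^{t_u},\boldsymbol\chi^{t_u}),\qquad k\ge0.$$

For answers of the form (2), the $\mathbf y$-parts average to zero over the network. Induction in (1) gives

$$\mathbf x_i^t=\Big(\mathbf v^t,\ \eta\sum_{u=0}^{N-1}\lambda^u\,\mathbf o_{i-u}\otimes\Delta^{t-u}\Big).\tag{3}$$

Hence $\rho(t,t')\triangleq\|\mathbf x_i^t-\mathbf x_i^{t'}\|$ does not depend on $i$, and

$$\rho(t,t')^2=\|\mathbf v^t-\mathbf v^{t'}\|^2+\eta^2\sum_{u\ge0}\lambda^{2u}\|\Delta^{t-u}-\Delta^{t'-u}\|^2.\tag{4}$$

Lipschitz constants of sequences below refer to $\rho$.

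Put $\chi_0^t=1$. For $j\ge1$, put $\chi_j^t=0$ if $t<j$, and $\chi_j^t=\min_{t'<j}\rho(t,t')$ otherwise. Each $\chi_j$ is $1$-Lipschitz. The coordinate $z_j$ is the method's response to the tilt $\chi_j$. Its *steepness* is

$$\Lambda_j(k)\triangleq\min\{\Lambda\ge1:\ |z_j^t-z_j^{t'}|\le\Lambda\rho(t,t')\text{ for all }t,t'\le k\}.$$

This is finite, because $\rho(t,t')=0$ implies $\mathbf z^t=\mathbf z^{t'}$ by (4).

Now fix a chain $(j,\nu)$. Its strength is $\theta=\eta e^{-\nu}$. Its *release time* $k^\sharp$ is the first $k\le K$ with $\Lambda_j(k)>e^\nu$, or $K+1$ if there is none. Define

$$\psi^t=\theta\min_{t'<k^\sharp}\{z_j^{t'}+e^\nu\rho(t,t')\}.$$

This is McShane's extension [17]. It is $\eta$-Lipschitz and equals $\theta z_j^t$ for $t<k^\sharp$.

Let $\omega_{s,b}=0$ if $s=s_k$ for some iteration $k$ with $k^\sharp+(b-1)\tau\le k\le k^\sharp+b\tau-2$, and let $\omega_{s,b}=1$ otherwise. At most $\tau-1$ indices are excluded, so $\frac1m\sum_s\omega_{s,b}\ge\frac12$. The part of $\boldsymbol\gamma_s^t$ in this chain is

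$$\theta\chi_j^t\,\mathbf e_1-\omega_{s,1}\psi^t\,\mathbf l_1+\sum_{b=1}^{N+1}\omega_{s,b}\langle\mathbf l_b,\mathbf v^t\rangle\,\mathbf l_b.\tag{5}$$

Formula (5) refers to future indices. At iteration $k$, the oracle therefore answers with (5) but keeps only the links that satisfy

$$k^\sharp+b\tau-1\le k.\tag{6}$$

This answer is determined by the past. We check that the omitted terms are zero.

For $t<k^\sharp$, the part of $\mathbf v^t$ in the chain is $\theta z_j^t\mathbf e_1=\psi^t\mathbf e_1$. Therefore

$$\text{(5) equals }\theta\chi_j^t\,\mathbf e_1\quad\text{for all }s\text{ and all }t<k^\sharp.\tag{7}$$

This settles the iterations $k<k^\sharp$. For $k\ge k^\sharp$, take $b$ with $k^\sharp+(b-1)\tau\le k<k^\sharp+b\tau$. Earlier answers contain only links below $b$, so all iterates so far are supported on $\mathbf e_1,\dots,\mathbf e_b$ in this chain. The terms with links above $b$ thus vanish. Link $b$ is either kept or has $\omega_{s_k,b}=0$. The answers therefore agree with (2) and (5).

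### B. Realizing the answers

**Lemma 1.** *Let at most $N+1$ pairs $(\mathbf x^t,\boldsymbol\xi^t)$ satisfy $\|\boldsymbol\xi^t-\boldsymbol\xi^{t'}\|\le L_0\|\mathbf x^t-\mathbf x^{t'}\|$, with $L_0>0$. Then some function $\phi$ with an $8N^2L_0$-Lipschitz gradient has $\nabla\phi(\mathbf x^t)=\boldsymbol\xi^t$ for all $t$.*

*Proof.* Merge coincident points and take a minimum spanning tree. Choose values $\phi^t$ such that $\phi^t-\phi^{t'}=\frac12\langle\boldsymbol\xi^t+\boldsymbol\xi^{t'},\mathbf x^t-\mathbf x^{t'}\rangle$ on its edges. The tree path between two points at distance $r$ has at most $N$ edges, each of length at most $r$. Summing along this path gives

$$|\phi^t-\phi^{t'}-\langle\boldsymbol\xi^{t'},\mathbf x^t-\mathbf x^{t'}\rangle|\le N^2L_0r^2.$$

By [18, Corollary 1], finitely many triples $(\mathbf x^t,\mathbf g^t,f^t)$ are the points, gradients, and values of a convex $L'$-smooth function if and only if, for all pairs,

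$$f^t-f^{t'}-\langle\mathbf g^{t'},\mathbf x^t-\mathbf x^{t'}\rangle\ge\|\mathbf g^t-\mathbf g^{t'}\|^2/(2L').$$

Let $L_1=8N^2L_0$, add the quadratic $\frac{L_1}2\|\mathbf x\|^2$ to our data, and take $L'=2L_1$. The left side is at least $\frac38L_1r^2$, and the right side is at most $\frac{81}{256}L_1r^2$. An interpolant thus exists. Subtracting the quadratic from it leaves an $L_1$-smooth function. □

**Lemma 2.** *There is a problem that satisfies Assumptions 2 and 3 and equation (2), with $0<D_0\le4\|\mathbf x^*\|$.*

*Proof.* Let $H_s$ act on each chain as $\sum_b\omega_{s,b}\mathbf l_b\mathbf l_b^\top$. Then $0\preceq H_s\preceq4I$ and $\frac1m\sum_sH_s\succeq\frac12(1-\beta)^2I=2\mu I$.

Let $\Pi_i=\sum_{u=0}^{N-1}\mathbf o_{i-u}\mathbf o_{i-u}^\top\otimes I$. This is an orthogonal projection, and $\frac1n\sum_i\Pi_i\preceq\frac{2N}nI\preceq\frac12I$. Set

$$f_{i,s}(\mathbf v,\mathbf y)=\tfrac12\langle\mathbf v,H_s\mathbf v\rangle+\tfrac12\|(I-\Pi_i)\mathbf y\|^2+\phi_{i,s}(\mathbf v,\mathbf y).$$

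By (3), the second term has zero gradient at every $\mathbf x_i^t$. So (2) requires

$$\nabla\phi_{i,s}(\mathbf x_i^t)=\big(\boldsymbol\gamma_s^t-H_s\mathbf v^t,\ \eta\,\mathbf o_i\otimes(\boldsymbol\gamma_s^t,\boldsymbol\chi^t)\big).$$

By (5), the first part is $3\eta$-Lipschitz in each chain, and hence $3\eta(N+1)$-Lipschitz overall. It follows that $\boldsymbol\gamma_s$ is $5$-Lipschitz. Since $\boldsymbol\chi$ is $\sqrt N$-Lipschitz, the whole vector is $12\eta N$-Lipschitz. Lemma 1 provides $\phi_{i,s}$ with smoothness constant $96\eta N^3\le\mu$. Thus $f_{i,s}$ is $5$-smooth and $F$ is $\mu$-strongly convex.

By (7), $\boldsymbol\gamma_s^0$ does not depend on $s$ and has norm at least $\eta$. Hence $\mathbf x^*\ne\mathbf 0$, and (2) gives $\|\nabla f_i(\mathbf 0)\|\le2\|\nabla F(\mathbf 0)\|\le2L\|\mathbf x^*\|$. Therefore $\|\nabla f_i(\mathbf x^*)\|\le3L\|\mathbf x^*\|$. □

The method is deterministic, so on this problem it reproduces the run above. In particular, $\mathbf x^K$ is $\epsilon$-accurate.

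### C. Progress, steepness, and pauses

Let $R_t=\|\mathbf x_i^t-\overline{\mathbf x}^K\|$. By (3),

$$R_t^2=\|\mathbf v^t-\mathbf v^K\|^2+\eta^2\sum_{u\ge0}\lambda^{2u}\|\Delta^{t-u}\|^2.\tag{8}$$

Accuracy gives $R_K^2+\|\overline{\mathbf x}^K-\mathbf x^*\|^2\le(4\epsilon\|\mathbf x^*\|)^2$, and so $R_0\ge(1-4\epsilon)\|\mathbf x^*\|$. Put $S=\lfloor E\rfloor-2$ and $r_q=e^{-q}R_0$. Then

$$R_K\le r_S,\qquad\|\overline{\mathbf x}^K-\mathbf x^*\|\le r_S.$$

For each *level* $q=1,\dots,S$, let $T_q\in[1,K]$ be the first time with $R_t\le r_q$. For $q\ge3$, let $G_q=T_q-T_{q-2}$. Note that $\sum_qG_q\le2K$.

The first lemma says that an iterate retains its recent history.

**Lemma 3.** *For $t,t'\le K$ and $0\le\sigma\le N$,*

$$\rho(t-\sigma,t'-\sigma)+\sum_{u=0}^{\sigma-1}\|\Delta^{t-u}-\Delta^{t'-u}\|\le Be^{2\delta\sigma}\rho(t,t'),\tag{9}$$

$$\max\{R_{t-\sigma},\|\Delta^{t-\sigma}\|\}\le Be^{2\delta\sigma}R_t.\tag{10}$$

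*Proof.* By (4), the sum in (9) is at most $(N/\eta)\lambda^{-\sigma}\rho(t,t')$. The $\mathbf v$-part of $\rho(t-\sigma,t'-\sigma)$ is at most $\rho(t,t')$ plus this sum. Its $\mathbf y$-part is at most $\lambda^{-\sigma}\rho(t,t')$. Now use $2+2N/\eta\le B$ and $\lambda^{-1}\le e^{2\delta}$. The same argument applied to (8) gives (10). □

The next two lemmas show that progress requires steepness, and that steepness grows slowly.

**Lemma 4.** *Let $1\le q_0<q_0+\ell\le S$ and $j=T_{q_0}$. Then $\Lambda_j(j)=1$ and $\Lambda_j(T_{q_0+\ell})\ge e^\ell/B$.*

*Proof.* Since $\chi_j^t=0$ for $t<j$, we have $z_j^t=0$ for $t\le j$. This gives the first claim.

Let $t=T_{q_0+\ell}$. We may assume $\Lambda_j(t)\le e^\ell$, so that $\nu=\lceil\ln\Lambda_j(t)\rceil\le N$. The chain $(j,\nu)$ then has $k^\sharp>t$. Every $t'<j$ has $R_{t'}>r_{q_0}$, so $\chi_j^t\ge r_{q_0}-r_{q_0+\ell}\ge r_{q_0}/2$. By (7) and smoothness,

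$$\frac{\eta e^{-\nu}r_{q_0}}2\le\Big\|\frac1n\sum_i\nabla f_i(\mathbf x_i^t)\Big\|\le5(R_t+r_S)\le10e^{-\ell}r_{q_0}.$$

Thus $\Lambda_j(t)\ge e^{\nu-1}\ge\eta e^\ell/(20e)\ge e^\ell/B$. □

**Lemma 5.** *If $0\le k\le k+\sigma\le K$ and $\Lambda_j(k)\le e^N$, then $\Lambda_j(k+\sigma)\le Be^{20\sigma/Q}\Lambda_j(k)$.*

*Proof.* For $t,t'\le k+\sigma$,

$$|z_j^t-z_j^{t'}|\le\Lambda_j(k)\,\rho(t-\sigma,t'-\sigma)+\sum_{u=0}^{\sigma-1}\|\Delta^{t-u}-\Delta^{t'-u}\|.$$

So (9) gives $\Lambda_j(k+\sigma)\le Be^{2\delta\sigma}\Lambda_j(k)$.

For a second bound, take the chain $(j,\nu)$ with $\nu=\lceil\ln\Lambda_j(k)\rceil$, which has $k^\sharp>k$. By (6), the answers up to iteration $k+\sigma$ contain only links $b\le b'\triangleq\lfloor\sigma/\tau\rfloor$. The vector $\boldsymbol\pi=\sum_{b=1}^{b'+1}\beta^{1-b}\mathbf e_b$ is orthogonal to these links, and $\langle\boldsymbol\pi,\mathbf e_1\rangle=1$. Hence $\langle\boldsymbol\pi,\mathbf v^t\rangle=\theta z_j^t$ for $t\le k+\sigma$. Using $\ln\beta^{-1}\le2(1-\beta)$, we obtain

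$$\Lambda_j(k+\sigma)\le\frac{\|\boldsymbol\pi\|}\theta\le\frac{e\sqrt{N+1}}\eta\,\beta^{-b'}\Lambda_j(k)\le Be^{18\sigma/(m\sqrt\kappa)}\Lambda_j(k).$$

Finally, $\min\{2\delta,\ 18/(m\sqrt\kappa)\}\le20/Q$. □

When a level is passed quickly, the injections are small and the iterates are well separated.

**Lemma 6.** *If $q\ge3$, $T_{q-1}<t\le T_q$, and $t'<t$, then*

$$\|\Delta^t\|\le Be^{2\delta G_q}R_{t'},\qquad R_{t'}\le B^3e^{4\delta G_q}\rho(t,t').$$

*Proof.* Applying (10) at time $T_q$ gives $\max\{R_t,\|\Delta^t\|\}\le Be^{2\delta G_q}r_q$. Since $R_{t'}>r_q$, the first claim follows.

Between times $T_{q-2}-1$ and $T_{q-1}$, the running minimum of $R$ falls by at least $r_{q-2}-r_{q-1}\ge r_q$. This takes at most $N$ steps. Hence some $u\in[T_{q-2},T_{q-1}]$ has $R_{u'}-R_u\ge r_q/N$ for every $u'<u$. With $\sigma=t-u\le G_q$, inequality (9) gives

$$r_q/N\le\rho(u,t'-\sigma)\le Be^{2\delta G_q}\rho(t,t').$$

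Therefore $R_{t'}\le\rho(t,t')+R_t\le(1+NB^2e^{4\delta G_q})\rho(t,t')$. □

We now combine these estimates. Note that $Q\delta\ge1$, and let $\Gamma=\lceil40(Q\delta)^2\rceil$.

**Proposition 1.** *Let $q_0\ge2$, $q_0+\ell\le S$, and $\ell\ge\Gamma\ln B$. Call a level $q\in(q_0,q_0+\ell]$ long if $G_q\ge Q\ell/\Gamma$. Then*

$$\sum_{q\text{ long}}G_q\ge Q\ell/46.$$

*Proof.* Put $j=T_{q_0}$ and $h=\ell/(40Q\delta)$, so that $\ln B\le\ell/\Gamma\le h\le\ell/40$. Call a level in the window *very long* if $\delta G_q\ge\ell/8$. Such a level has $G_q/Q\ge5h$ and is therefore long. Let

$$A_q=\min\{\ell,\ \ln\Lambda_j(T_q)\}.$$

By Lemma 4, $A_{q_0}=0$ and $A_{q_0+\ell}\ge\ell-h$.

If $q$ is long, then $\ln B\le G_q/Q$, and Lemma 5 gives

$$A_q\le A_{q-1}+21G_q/Q.\tag{11}$$

This inequality is trivial when $A_{q-1}=\ell$.

If $q$ is not long, then $\delta G_q\le h$. Let $q'$ be the last very long level before $q$, or $q_0$ if there is none, and let $T=T_{q'}$. Take $T_{q-1}<t\le T_q$ and $t'<t$.

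If $t'<T$, then $R_T\le R_{t'}$, and so $|z_j^T-z_j^{t'}|\le2\Lambda_j(T)R_{t'}$. Each time $u$ with $\max\{T,t'\}<u\le t$ lies in $(T_{q''-1},T_{q''}]$ for a level $q''\in(q',q]$, which is not very long. Lemma 6 then gives $\|\Delta^u\|\le Be^{\ell/4}R_{t'}$. Adding these contributions and applying the second part of Lemma 6, we get

$$|z_j^t-z_j^{t'}|\le\big(2\Lambda_j(T)+NBe^{\ell/4}\big)R_{t'}\le B^5e^{4h}\max\{\Lambda_j(T),e^{\ell/4}\}\,\rho(t,t').$$

Since $\ln B\le h$, it follows that

$$A_q\le\max\big\{A_{q-1},\ \max\{A_{q'},\ell/4\}+9h\big\}.\tag{12}$$

Let $V_q$ count the very long levels in $(q_0,q)$. Let $\Sigma_q$ be the sum of $G$ over the long levels in $(q_0,q]$. Both are nondecreasing in $q$, and $V_{q'}=V_q-1$ when the level $q'$ in (12) is very long. Induction with (11) and (12) thus gives

$$A_q\le\ell/4+9h(1+V_q)+21\Sigma_q/Q.$$

Take $q=q_0+\ell$ and use $5hV_q\le\Sigma_q/Q$. This yields $\ell-h\le\ell/4+9h+23\Sigma_q/Q$. Since $10h\le\ell/4$, the claim follows. □

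### D. Proof of Theorem 1

Since $\kappa\le Q^2$, we have $B\le1500Q^6E^8$. For large $C$, this gives $\lceil\ln B\rceil\le\sqrt E$. Lemmas 4 and 5, applied with $q_0=2$ and $\ell=S-2$, show that

$$K\ge Q(S-2-2\ln B)/20=\Omega(QE).\tag{13}$$

Consider the window lengths $\ell^{(i)}=\lceil\ln B\rceil\Gamma^i$, and let $I\ge0$ be the largest integer with $\ell^{(I)}\le S-2$. For each $i=1,\dots,I$, the levels $3,\dots,S$ contain at least $(S-2)/(2\ell^{(i)})$ disjoint windows of length $\ell^{(i)}$.

Proposition 1 remains true if each $G_q$ is capped at $Q\ell$, because a single capped term already exceeds the bound. Summing over the windows gives

$$\sum_{q:\ \Gamma G_q\ge Q\ell^{(i)}}\min\{G_q,\ Q\ell^{(i)}\}\ge\frac{Q(S-2)}{92}.$$

Now sum over $i$. For a fixed $q$, the terms with $Q\ell^{(i)}\le G_q$ form a geometric series with sum at most $2G_q$. At most one further $i$ has $G_q<Q\ell^{(i)}\le\Gamma G_q$. Therefore

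$$6K\ge3\sum_qG_q\ge IQ(S-2)/92.$$

Together with (13), this gives $K=\Omega(QE(I+1))$. Finally, $\Gamma^{I+1}>(S-2)/\sqrt E\ge E^{1/3}$ and $\ln\Gamma=\mathcal O(\ln(1+Q\delta))$. Hence $K=\Omega(\Phi(Q))$. □

## V. Convergence Analysis

We now prove Theorem 2. Scale the functions so that $L=1$. By decreasing $\mu$ if needed, assume $\kappa\ge2$. Write $\mathbf a^*=\nabla\mathbf f(\mathbf x^*)$, whose network average is zero. Let $Q=Q_1$ for deterministic sweeps and $Q=Q_2$ for randomized ones. In both cases $Q\delta\ge1$.

**Lemma 7.** *Let $D=|\mathbf x-\mathbf x^*|+|\mathbf a-\mathbf a^*|$ at the start of a sweep. For a sufficiently large $C_0$, the sweep can be carried out in $\mathcal O(Q\ln P)$ iterations, without knowledge of $D$, so that its final iterate $\mathbf x^+$ and its total injection $\mathbf U$ satisfy*

$$|\mathbf x^+-\mathbf x^*|\le P^{-6}D+P|\overline{\mathbf a}|,\qquad|\mathbf U|\le PD.$$

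*Proof.* Both versions wait $\lceil9\delta^{-1}\ln P\rceil$ iterations at the start and after every injection. We show by a joint induction that the disagreement is at most $P^{-8}D$ at each evaluation point, and that each injection has norm $\mathcal O(\kappa^2D)$, with a constant independent of $C_0$. The second bound and the wait imply the first bound at the next evaluation point.

Given the first bound, the network average of $\nabla\mathbf f(\mathbf x)-\mathbf a$ differs from $\nabla F(\overline{\mathbf x})$ by at most

$$\iota\triangleq P^{-8}D+|\overline{\mathbf a}|\le2D.$$

Subscripts $k$ below count injections.

*Deterministic sweep.* Let $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and start with $\mathbf p=\mathbf 0$. Each step computes $\mathbf g=\nabla\mathbf f(\mathbf x)-\mathbf a$, updates $\mathbf p\leftarrow\beta\mathbf p+\mathbf g$, and injects $\mathbf g+\beta\mathbf p$. With $\mathbf w_0=\overline{\mathbf x}_0$, the averages obey

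$$\mathbf w_{k+1}=\overline{\mathbf x}_k-\overline{\mathbf g}_k,\qquad\overline{\mathbf x}_{k+1}=\mathbf w_{k+1}+\beta(\mathbf w_{k+1}-\mathbf w_k).$$

This is Nesterov's method with gradient errors of norm at most $\iota$. Let $\zeta=(1-\kappa^{-1/2})^{1/2}$. For this recursion, [19, Proposition 4] gives

$$\sqrt{F(\mathbf w_k)-F(\mathbf x^*)}\le\zeta^k\sqrt{2(F(\mathbf w_0)-F(\mathbf x^*))}+\sqrt{2\kappa}\,\iota\sum_{u=1}^k\zeta^{k-u}.$$

Strong convexity, smoothness, and $(1-\zeta)^{-1}\le2\sqrt\kappa$ then give, for $k\ge1$,

$$\|\overline{\mathbf x}_k-\mathbf x^*\|\le3\sqrt{2\kappa}\,\zeta^{k-1}D+12\kappa^{3/2}\iota.$$

Thus $|\mathbf g|=\mathcal O(\kappa^{3/2}D)$. Since $(1-\beta)^{-1}\le\sqrt\kappa$, each injection is $\mathcal O(\kappa^2D)$, which closes the induction. After $\mathcal O(\sqrt\kappa\ln P)$ steps, the error is at most $2P^{-8}D+12\kappa^{3/2}\iota$, and $|\mathbf U|=\mathcal O(\kappa^{5/2}D\ln P)$. Each step takes $\mathcal O(m+\delta^{-1}\ln P)$ iterations.

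*Randomized sweep.* We use **SVRG** epochs [14]. An epoch computes $\nabla\mathbf f(\widetilde{\mathbf x})$ at its initial point $\widetilde{\mathbf x}$ and then takes $\lceil4\kappa\rceil$ steps. Each step draws a list $\mathcal S$ of $\lceil64\kappa\rceil$ independent uniform indices and injects

$$\nabla f_i(\widetilde{\mathbf x}_i)-\mathbf a_i+\frac1{\lceil64\kappa\rceil}\sum_{s\in\mathcal S}\big(\nabla f_{i,s}(\mathbf x_i)-\nabla f_{i,s}(\widetilde{\mathbf x}_i)\big).$$

Within an epoch, let $\alpha_k=|\overline{\mathbf x}_k-\mathbf x^*|^2$. The sampling noise is conditionally centered, and its second moment is at most

$$\frac{|\mathbf x-\widetilde{\mathbf x}|^2}{64\kappa}\le\frac{\alpha_k+\alpha_0+2\iota^2}{32\kappa}.$$

An exact gradient step contracts distances by $1-1/\kappa$. Also, $((1-\frac1\kappa)\sqrt{\alpha_k}+\iota)^2\le(1-\frac1\kappa)\alpha_k+\kappa\iota^2$. Hence

$$\alpha_{k+1}\le\Big(1-\frac1{2\kappa}\Big)\alpha_k+\frac{\alpha_0}{32\kappa}+2\kappa\iota^2,$$

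and so $\alpha_k\le(e^{-k/(2\kappa)}+\frac1{16})\alpha_0+4\kappa^2\iota^2$.

An epoch therefore takes $\alpha_0$ to at most $\alpha_0/4+4\kappa^2\iota^2$. All errors and injections are $\mathcal O(\kappa D)$, which closes the induction. After $\mathcal O(\ln P)$ epochs, the error is at most $2P^{-8}D+3\kappa\iota$, and $|\mathbf U|=\mathcal O(\kappa^2D\ln P)$. Each epoch takes $\mathcal O(Q_2)$ iterations.

In both cases the stated bounds follow for $P=C_0\kappa^3$ with $C_0$ large. □

**Lemma 8.** *Suppose that $|\mathbf x-\mathbf x^*|\le r$, $|\overline{\mathbf a}|\le r$, and $|\mathbf a-\mathbf a^*|\le P^Jr$. For integers $h\ge1$ and $J\ge0$, Recenter$(\mathbf a,h,J)$ takes $\mathcal O((Qh+J/\delta)\ln P)$ iterations and ends with*

$$|\mathbf x^+-\mathbf x^*|\le P^2r,\qquad|\mathbf a^+-\mathbf a^*|\le P^2r,\qquad|\overline{\mathbf a}^+-\overline{\mathbf a}|\le P^{2-h}r.$$

*Proof.* Smoothness gives $|\mathbf a'-\mathbf a^*|\le r$, and so $|\overline{\mathbf a}'|\le r$. The injection in step 2 moves the average by at most $2P^hr$. It raises the disagreement to at most $P^{h+J+1}r$, which the wait reduces to $r$. The error is then at most $4P^hr$.

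By Lemma 7, the error $\varepsilon_k$ after $k$ sweeps satisfies $\varepsilon_{k+1}\le P^{-6}(\varepsilon_k+r)+Pr$. By induction, $\varepsilon_k\le(4P^{h-k}+2P)r$. Thus $\varepsilon_h\le3Pr$ and

$$|\mathbf U|\le P\sum_{k<h}(\varepsilon_k+r)\le P(8P^h+3Ph)r\le11P^{h+1}r.$$

It follows that $|\mathbf a^+-\mathbf a^*|\le12Pr\le P^2r$.

The injections in steps 2 and 3 add up to exactly $P^h(\mathbf a^+-\mathbf a)$. Therefore

$$\overline{\mathbf a}^+-\overline{\mathbf a}=P^{-h}(\overline{\mathbf x}-\overline{\mathbf x}^+),$$

and the right side has norm at most $4P^{1-h}r\le P^{2-h}r$. The iteration count follows from Lemma 7 and $Q\ge\max\{m,1/\delta\}$. □

### A. Proof of Theorem 2

We prove by induction on $d$ that Solve$(d,\mathbf a)$ ends with error at most $P^{-\ell_d}r$ whenever it starts with

$$|\mathbf x-\mathbf x^*|\le r,\qquad|\mathbf a-\mathbf a^*|\le r,\qquad|\overline{\mathbf a}|\le P^{-\ell_d-d-2}r.\tag{14}$$

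For $d=0$, Lemma 7 gives error at most $3P^{-6}r\le P^{-5}r$.

Assume the claim for $d$, and let (14) hold for $d+1$. Put $r_k=P^{-k(\ell_d-2)}r$, so that $r_Z=P^{-\ell_{d+1}}r$ and $|\overline{\mathbf a}|\le P^{-d-3}r_Z$. Suppose that round $k\in\{0,\dots,Z-1\}$ starts with error at most $r_k$. Lemma 8 applies with radius $r_k$ and gives

$$|\overline{\mathbf a}^+|\le P^{-d-3}r_Z+P^{-\ell_d-d-1}r_k\le2P^{-d-3}r_{k+1}\le P^{-\ell_d-d-2}(P^2r_k).$$

So (14) holds for $d$, with offset $\mathbf a^+$ and radius $P^2r_k$. The round ends with error at most $P^{2-\ell_d}r_k=r_{k+1}$. This completes the induction.

Since $Z\ge2$, the recursion for $\ell_d$ gives $Z^d+4\le\ell_d\le5Z^d$. The main routine starts with $\mathbf a=\mathbf 0$, which satisfies (14) with $r=D_0$. Each of its $\lceil\ell^*/Z^d\rceil\le Z$ rounds reduces the error bound by a factor of at least $P^{Z^d}$. The final error is at most $P^{-\ell^*}D_0\le\epsilon D_0$.

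It remains to count iterations. Since $Z\le3Q\delta$, the re-centering before a call to Solve$(d,\cdot)$ costs $\mathcal O(QZ^d\ln P)$. The cost $K_d$ of Solve$(d,\cdot)$ therefore satisfies

$$K_0=\mathcal O(Q\ln P),\qquad K_{d+1}\le ZK_d+\mathcal O(QZ^{d+1}\ln P).$$

This gives $K_d=\mathcal O((d+1)QZ^d\ln P)$, and the main routine costs $\mathcal O((d+1)Q\ell^*\ln P)$. The condition $\epsilon\le1/(3\kappa)$ implies $\ell^*\ln P=\mathcal O(E)$ and $d\le1+\ln E/\ln Z$. The total is $\mathcal O(\Phi(Q))$. □

## VI. Conclusions

We have determined the worst-case cost of removing the tracker from **GT-SAGA** when the local estimator is deterministic, linear in the computed gradients, and the same at every node. On large directed networks, the linear rate is lost by a factor of order $\ln\ln\epsilon^{-1}$, and **RC-DSGD** shows that no more need be lost. The lower bound uses non-symmetric weights and the freedom, granted in [1], to choose non-convex components. We do not know whether it persists for symmetric weights, for strongly convex components, or for coefficients that are random or differ between nodes.
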